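# The Expressive Power of Minimal Belief and Negation as Failure

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what can be expressed by adding axioms, possibly with auxiliary symbols, to a subjective theory of MBNF, Lifschitz's logic of minimal belief and negation as failure. Consider any semantics which assigns belief states to propositional theories. We show that it can be enforced by added axioms, computed in polynomial time from the alphabet and a bound on the size of the theory, if and only if it obeys two elementary postulates and its belief states have polynomial-size descriptions recognizable in $\Sigma_3^p$. In first-order MBNF with standard names, the same holds for renaming-invariant semantics, with $\Sigma^1_3$ in place of $\Sigma_3^p$, and a single sentence serves for theories of every size. For theories made of objective facts, flat MBNF with one nested atom of a special form captures $\Sigma_2^p$ in the same sense. These constructions yield query languages which capture $\Sigma_2^p$ and $\Sigma_3^p$ on disjunctive databases with polynomially many clauses of arbitrary length. We also prove, with no complexity-theoretic assumption, that translations of minimal knowledge into default logic, autoepistemic logic or flat MBNF require exponential size if they leave the facts unchanged.

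## 1. Introduction

The logic MBNF (Lifschitz, 1994) was proposed as a common framework for nonmonotonic reasoning. The evidence for this role is a list of embeddings, which includes default logic, disjunctive logic programs, autoepistemic logic, and the logic of minimal knowledge of Halpern and Moses (1985). Such a list does not tell us where the framework ends. Given a new nonmonotonic construct, one would like to decide from its semantic properties whether MBNF can already express it.

Rosati (1999) proved that entailment in propositional MBNF is $\Pi_3^p$-complete, and $\Pi_2^p$-complete for flat theories. He concluded that, unless the polynomial hierarchy collapses, minimal knowledge is harder than negation as failure. However, completeness concerns reductions which may rewrite their whole input. In knowledge representation one wants to *add* axioms to a knowledge base and leave its contents alone. This requirement underlies the study of modular translations (Imielinski, 1987; Gottlob, 1995; Janhunen, 1999).

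Exact results of this kind are known when the knowledge base is a relational database. In that case default logic and disjunctive datalog express precisely the $\Sigma_2^p$ queries (Cadoli, Eiter, & Gottlob, 1997; Eiter, Gottlob, & Mannila, 1997). The work closest to ours is due to Bonatti and Eiter (1996). They showed that default and autoepistemic logic still express all Boolean $\Sigma_2^p$ queries on disjunctive databases with clauses of bounded length, but fail to do so on arbitrary disjunctive databases. The difficulty is that added axioms cannot read the knowledge base. They can only test a few of its consequences.

In this paper we show that MBNF overcomes this difficulty, even when the knowledge base is itself an arbitrary subjective MBNF theory. We identify two postulates, *satisfaction* and *confirmation*. We then prove that a semantics can be compiled in polynomial time into added MBNF axioms if and only if it obeys the postulates and lies at the third level of the polynomial hierarchy. The axioms may use auxiliary letters, and they depend on the knowledge base only through its alphabet and a bound on its size. In this sense MBNF is maximal: every construct which respects the postulates and stays at that level can be compiled away.

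The added axioms guess a knowledge base for which the desired belief state is correct. They then use the minimization of belief to verify that the actual knowledge base supports this state at least as strongly as the guessed one.

Moreover, we locate the source of this power. For knowledge bases made of objective facts, a fragment with one nested modal atom captures the second level of the hierarchy. If $B$ may not occur inside another modality, a very simple semantics already requires $2^n-1$ modal atoms, although it has a linear-size definition by minimal knowledge. For translations which preserve facts, this makes Rosati's conclusion unconditional. We also show that the size bound cannot be removed from the propositional theorem.

Finally, we turn to the first-order setting, which Rosati indicated as the next step. With standard names no size bound is needed: each renaming-invariant $\Sigma^1_3$ semantics which obeys the postulates is defined by one sentence, and conversely. Over finite domains we obtain capture theorems for disjunctive databases with polynomially many clauses of unrestricted length.

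Section 2 recalls MBNF, and Section 3 introduces the postulates. Section 4 contains the propositional characterizations, and Section 5 the lower bounds. Section 6 deals with the first-order case, and Section 7 concludes.

## 2. The Logic MBNF

Formulas are built from propositional letters, true, false, the Boolean connectives, and the modalities $B$ and $not$. A formula is *objective* if it has no modality, *positive* if $not$ does not occur in it, and *flat* if no modality occurs in the scope of another. Throughout the paper, a *theory* is a subjective formula, i.e. one in which every letter lies in the scope of a modality.

A *world* is a truth assignment to a finite alphabet, and a *state* is a non-empty set of worlds. For objective $\varphi$, we write $[\varphi]$ for the set of worlds satisfying $\varphi$. Formulas are evaluated at a world $I$ and two states $M',M$. Letters are read in $I$, the connectives are classical, and:

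1. $(I,M',M)\models B\varphi$ iff $(J,M',M)\models\varphi$ for all $J\in M'$;
2. $(I,M',M)\models not\,\varphi$ iff $(J,M',M)\not\models\varphi$ for some $J\in M$.

For theories $I$ is irrelevant, and we omit it.

**Definition 2.1** *A state $M$ is a* model *of a theory $\theta$ if $(M,M)\models\theta$ and there is no state $M'\supsetneq M$ with $(M',M)\models\theta$.*

We write $M|X$ for the set of restrictions of the worlds of $M$ to the alphabet $X$. By induction on formulas, if $\Gamma$ only uses letters from $X$, then

$$(M',M)\models\Gamma \quad\text{iff}\quad (M'|X,\,M|X)\models\Gamma. \tag{1}$$

In particular, letters which do not occur in a theory are unconstrained in its models.

Default theories, including disjunctive ones, are embedded into flat theories (Lifschitz, 1994). An autoepistemic formula is embedded by replacing its modality with $\neg not$ and prefixing the result with $B$ (Rosati, 1999, Theorem 3.5). These embeddings have linear size, map an objective fact $\varphi$ to $B\varphi$, and match consistent extensions or expansions with models. Positive theories give the logic of Halpern and Moses.

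The following three lemmas restate the partition technique of Rosati (1999, Section 4). Let $MA(\theta)$ be the set of *modal atoms* of $\theta$, i.e. its subformulas of the form $B\varphi$ or $not\,\varphi$. For $P\subseteq MA(\theta)$, let $\varphi^P$ be obtained from $\varphi$ by replacing each outermost modal atom with true if it is in $P$, and with false otherwise. Put

$$ob(P)=\bigwedge_{B\varphi\in P}\varphi^P .$$

A pair $(M',M)$ *induces* $P$ if $P$ is the set of modal atoms of $\theta$ which it satisfies. In this case $(M',M)\models\theta$ iff $\theta^P$ is true.

**Lemma 2.2** *The pair $(M',M)$ induces $P$ iff, for all atoms $B\varphi$ and $not\,\psi$ in $MA(\theta)$,*

$$B\varphi\in P \iff M'\subseteq[\varphi^P], \qquad\qquad not\,\psi\in P\iff M\not\subseteq[\psi^P].$$

*Proof.* If $P$ gives the correct value to all modal atoms inside a formula $\varphi$, then $\varphi$ and $\varphi^P$ agree at every world. Both directions follow, by induction on the depth of the atoms. □

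**Lemma 2.3** *(i) If $(M_1,M)$ and $(M_2,M)$ induce $P$, and $M_1\subseteq M'\subseteq M_2$, then $(M',M)$ induces $P$.*

*(ii) If $(M',M)$ induces $P$, then $M'\subseteq[ob(P)]$. Moreover, there is $W\subseteq M'$, with at most one world per modal atom, such that $(M'',M)$ induces $P$ for every state $M''$ with $W\subseteq M''\subseteq[ob(P)]$.*

*Proof.* Both parts follow from Lemma 2.2. For (ii), put into $W$ one world of $M'\setminus[\varphi^P]$ for each atom $B\varphi\notin P$. □

**Lemma 2.4** *Every model of $\theta$ has the form $[ob(P)]$. Given $\theta$ and an objective formula $e$, deciding whether $[e]$ is a model of $\theta$ is in $\Pi_2^p$.*

*Proof.* If $M$ is a model and $(M,M)$ induces $P$, then $M\subseteq[ob(P)]$ and $([ob(P)],M)\models\theta$ by Lemma 2.3. Hence $M=[ob(P)]$. By the same lemma, in Definition 2.1 it suffices to consider states $M'$ of the form $[ob(P')]$. For each $P'$, the inclusion test and the bottom-up evaluation of $\theta$ take polynomial time with an NP oracle. □

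## 3. Relating MBNF to Arbitrary Semantics

In this section we define what it means for MBNF to express a semantics, and we derive necessary conditions.

Let $\mathcal C$ be a class of theories, decidable in polynomial time, whose members we call *contexts*. The main examples are the class of all theories and the class of *facts*, i.e. of theories $B\varphi$ with $\varphi$ objective.

**Definition 3.1** *A* semantics *over $\mathcal C$ is a function $Sem$ which, given a string $D$ that lists a finite alphabet $X$ and a context $\Gamma$ over $X$, returns a set $Sem(D,\Gamma)$ of states over $X$.*

Besides $X$, the string $D$ may contain anything which is not written in MBNF, such as priorities or rules of another formalism.

**Definition 3.2** *A* compilation *of $Sem$ is a polynomial-time function which maps $(D,1^s)$ to a theory $\sigma$ such that, for every context $\Gamma$ over $X$ of size at most $s$,*

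$$Sem(D,\Gamma)=\{M|X : M \text{ is a model of } \Gamma\wedge\sigma\}. \tag{2}$$

Equation (2) preserves both skeptical and credulous consequences over $X$. It is the notion of faithfulness used by Delgrande and Schaub (2003), in which several models may have the same projection. See Liberatore (2007) for a comparison with bijective translations.

For a state $S$ over $X$, define the *alternatives* which $\Gamma$ leaves to $S$ as

$$Alt_S(\Gamma)=\{S'\supseteq S : (S',S)\models\Gamma\}.$$

Thus $S$ is a model of $\Gamma$ iff $Alt_S(\Gamma)=\{S\}$. The fewer alternatives a theory leaves, the more strongly it supports the beliefs in $S$. These sets are the analogue of the SE-models of logic programming (Turner, 2003).

**Definition 3.3** *A semantics is* admissible *if the following postulates hold for all $D$ and all contexts $\Gamma,\Gamma'$ over $X$.*

- Satisfaction: *if $S\in Sem(D,\Gamma)$, then $S\in Alt_S(\Gamma)$.*
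- Confirmation: *if $S\in Sem(D,\Gamma)$ and $S\in Alt_S(\Gamma')\subseteq Alt_S(\Gamma)$, then $S\in Sem(D,\Gamma')$.*

For facts, satisfaction says that the facts are believed. Confirmation says that a belief state remains acceptable when some of its beliefs are added to the facts, or when the facts are replaced with equivalent ones. Reiter (1980) proved this property for default extensions. It is also a form of the choice axiom of Chernoff (1954), whose role in nonmonotonic reasoning is studied by Lehmann (2001).

**Definition 3.4** *A semantics has* level $k$ *if there are a polynomial $p$ and a relation $G\in\Sigma_k^p$ such that*

$$Sem(D,\Gamma)=\{[e]|X : G(D,\Gamma,e)\},$$

*where $G(D,\Gamma,e)$ only holds for satisfiable objective formulas $e$ of size at most $p(|D|+|\Gamma|)$. The formula $e$ may contain letters outside $X$.*

**Example 3.5** Take any property of states which can be tested in $\Sigma_3^p$ from a defining formula. Let $Sem(D,\Gamma)$ consist of the models of $\Gamma$ which have this property. This semantics treats the property as an integrity constraint on the whole belief state. It is admissible, and it has level 3 by Lemma 2.4.

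As a second example, for $\varphi$ in conjunctive normal form, let $Sem(D,B\varphi)$ consist of the maximal Horn-definable states contained in $[\varphi]$. These are the greatest Horn lower bounds of Selman and Kautz (1996), who show that each of them is obtained by deleting literals from the clauses of $\varphi$. Hence the semantics has level 3. It is admissible, since a state which is maximal inside $[\varphi]$ remains maximal inside any smaller set containing it. □

**Theorem 3.6** *If $Sem$ has a compilation, then it is admissible and has level 3.*

*Proof.* Let $\Gamma,\Gamma'$ be contexts, and let $\sigma$ be compiled for a bound $s\geq|\Gamma|,|\Gamma'|$. Let $M$ be a model of $\Gamma\wedge\sigma$, and $S=M|X$. Satisfaction follows from (1).

Now suppose $S\in Alt_S(\Gamma')\subseteq Alt_S(\Gamma)$. Then $(M,M)\models\Gamma'\wedge\sigma$. If $M'\supsetneq M$ and $(M',M)\models\Gamma'\wedge\sigma$, then $M'|X$ belongs to $Alt_S(\Gamma')$, and so to $Alt_S(\Gamma)$. Hence $(M',M)\models\Gamma\wedge\sigma$, which is impossible. Therefore $M$ is a model of $\Gamma'\wedge\sigma$, and confirmation holds.

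Finally, let $\theta=\Gamma\wedge\sigma$, with $\sigma$ compiled for $s=|\Gamma|$. Let $G(D,\Gamma,e)$ state that $e=ob(P)$ for some $P\subseteq MA(\theta)$ and that $[e]$ is a model of $\theta$. By Lemma 2.4, $G$ witnesses level 3. □

The proof of admissibility does not use any bound on the size of $\sigma$.

**Example 3.7** Let $D$ be the logic program

$$a\leftarrow not\ b,\qquad b\leftarrow c,\ not\ a,\qquad c\leftarrow a,$$

a familiar kind of counterexample to cumulativity (cf. Makinson, 1989). Given atomic facts, let the agent believe just the conjunction of the atoms true in all stable models. With no facts, the only stable model is $\{a,c\}$, so the state is $[a\wedge c]$. With the fact $c$, the set $\{b,c\}$ is stable too, and the state is $[c]$. Confirmation fails, so no added MBNF axioms, of any size, produce this behavior. Truth in all stable models is the notion of belief used in strong introspection (Gelfond, 1991). □

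## 4. Compiling a Semantics into MBNF

In this section we prove the converse of Theorem 3.6. We first describe the theories used in the compilation and characterize their models. We then treat the general case and the second level.

### 4.1 Characterizing the Models of the Compiled Theory

For a tuple of letters $Q=(q_1,\dots,q_m)$, let $\hat Q=(Bq_1,\dots,Bq_m)$. In any state, $\hat Q$ evaluates to a string of bits. If $X=(x_1,\dots,x_m)$, we write $X\neq\hat Q$ for $\bigvee_i\neg(x_i\equiv Bq_i)$. Thus $B(X\neq\hat Q)$ says that the assignment spelled out by $\hat Q$ is not considered possible.

**Example 4.1** Let $|X|=|Q|=n$, let $f$ be a further letter, and let

$$\eta_n = B\big(f\wedge\textstyle\bigwedge Q\big)\ \vee\ B(X\neq\hat Q).$$

For objective $\varphi$ over $X$, the theory $B\varphi\wedge\eta_n$ has a model satisfying $Bf$ iff $\varphi$ is valid.

Indeed, if $\varphi$ is valid, then $[f\wedge\bigwedge Q]$ is a model, since every larger state falsifies both disjuncts. Now let $x$ falsify $\varphi$, and let $M$ satisfy $B\varphi\wedge\eta_n\wedge Bf$. If $M$ satisfies the second disjunct, we can enlarge it by letting $f$ vary. Otherwise it satisfies the first one. Then the set of worlds which satisfy $\varphi$ and have $Q\geq x$ componentwise is strictly larger, and it satisfies the second disjunct. In both cases $M$ is not a model. □

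Thus minimization can verify that *nothing* is believed beyond a given formula, which is the role of the "at most" operator of Levesque (1990). The example uses the saturation technique of Eiter and Gottlob (1995). Nested belief was used to obtain hardness for the third level by Donini, Nardi, and Rosati (1997).

We now generalize the example. Let $X,Y,Z,A,Q$ be disjoint tuples of letters, and let $f$ be a further letter. We denote assignments to these tuples by $x,y,z,a,b$, respectively. The tuple $Q$ contains disjoint blocks $Q_0,Q_1,\dots,Q_r$ of length $|X|$, a block $Q'$ of length $|Y|$, and possibly other letters. The corresponding parts of $b$ are $b_0,\dots,b_r,b'$. Given objective formulas $E(A,X,Y)$, $U(Q,X,Y)$ and $H(A,Q,Z)$, Figure 1 defines a theory $\sigma[\kappa_0\vee\kappa_1]$.

---

$$
\begin{aligned}
\sigma[\kappa] \;=\;& \neg not\,f\ \wedge\ \bigwedge_{p\in A}(Bp\vee B\neg p)\ \wedge\ \Big(B\big(f\wedge E(A,X,Y)\wedge\textstyle\bigwedge Q\big)\ \vee\ (\neg Bf\wedge\kappa)\Big)\\[4pt]
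\kappa_0 \;=\;& B\,E(A,\hat Q_0,\hat Q')\ \wedge\ B(X\neq\hat Q_0)\\[4pt]
\kappa_1 \;=\;& B\,H(A,\hat Q,Z)\ \wedge\ B\big(E(A,X,Y)\vee U(\hat Q,X,Y)\big)\ \wedge\ \bigwedge_{j=1}^r\neg B(X\neq\hat Q_j)
\end{aligned}
$$

---

Figure 1: The compiled theory.

To describe its meaning, put

$$S_a=\{x:\exists y\,E(a,x,y)\},\qquad U_b=\{x:\exists y\,U(b,x,y)\},\qquad W_b=\{b_1,\dots,b_r\}.$$

Intuitively, a candidate model chooses $a$ and claims that the belief state is $S_a$. A larger state chooses $b$ and tries to refute the claim. It succeeds through $\kappa_0$ if a world of $S_a$ is missing. It succeeds through $\kappa_1$ if it lies between a lower and an upper bound which $H$ declares to be illegal.

**Definition 4.2** *A state $S'$ over $X$ is* forbidden *by $a$ if there is $b$ such that $H(a,b,z)$ holds for all $z$ and $W_b\subseteq S'\subseteq S_a\cup U_b$.*

**Lemma 4.3** *Let $\Gamma$ be any theory over $X$, and let $\sigma=\sigma[\kappa_0\vee\kappa_1]$. A state $S$ is the projection on $X$ of a model of $\Gamma\wedge\sigma$ iff there is $a$ such that $S=S_a$, $S\in Alt_S(\Gamma)$, and no member of $Alt_S(\Gamma)$ is forbidden by $a$.*

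*Proof.* Let $M_a$ be the set of all worlds in which $A=a$ and $f\wedge E\wedge\bigwedge Q$ holds.

*If part.* We have $M_a|X=S$, so $(M_a,M_a)\models\Gamma\wedge\sigma$. Suppose that $N\supsetneq M_a$ and $(N,M_a)\models\Gamma\wedge\sigma$. By the second conjunct of $\sigma$, we have $A=a$ throughout $N$. Since $N\not\subseteq M_a$, the first disjunct of the last conjunct fails. Hence $\kappa_0$ or $\kappa_1$ holds in $N$.

Let $b$ be the value of $\hat Q$ in $N$, and let $S'=N|X$. By (1), $S'\in Alt_S(\Gamma)$. If $\kappa_0$ holds, then $b_0\in S_a$ and $b_0\notin S'$, which contradicts $S_a\subseteq S'$. If $\kappa_1$ holds, then $W_b\subseteq S'\subseteq S_a\cup U_b$. Moreover $H(a,b,z)$ holds for all $z$, since $Z$ takes all values in $M_a$. So $S'$ is forbidden, contrary to the hypothesis. Therefore $M_a$ is a model.

*Only-if part.* Let $M$ be a model and $S=M|X$. Then $S\in Alt_S(\Gamma)$. The first conjunct of $\sigma$ forces $Bf$ in $(M,M)$, and the second one gives $A$ a constant value $a$. So $M\subseteq M_a$ and $S\subseteq S_a$.

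Take any $b$ and any $S'\in Alt_S(\Gamma)$ with $S'\subseteq S_a\cup U_b$. Let $N(S',b)$ be the set of all worlds such that

$$A=a,\qquad X\in S',\qquad E(a,X,Y)\vee U(b,X,Y),\qquad Q\geq b.$$

This state contains $M$, and the inclusion is strict because $f$ is unconstrained. Its projection on $X$ is $S'$, it falsifies $Bf$, and $\hat Q$ has value $b$ in it. If it satisfied $\kappa_0\vee\kappa_1$, we would therefore have $(N(S',b),M)\models\Gamma\wedge\sigma$. Since $M$ is a model, each $N(S',b)$ falsifies both $\kappa_0$ and $\kappa_1$.

If $x\in S_a\setminus S$, choose $b$ with $b_0=x$ and $E(a,x,b')$. Then $N(S,b)$ satisfies $\kappa_0$, which is impossible. Hence $S=S_a$. Likewise, if some $S'\in Alt_S(\Gamma)$ were forbidden through $b$, then $N(S',b)$ would satisfy $\kappa_1$. □

### 4.2 Compiling into Propositional MBNF

We now choose $E$, $U$ and $H$ so that the forbidden states are those which violate a guessed context. An alternative may have no short description. However, Lemma 2.3 encloses it between two bounds which have short descriptions and which determine the value of the guessed context.

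**Theorem 4.4** *For every semantics $Sem$, the following are equivalent:*

1. *$Sem$ has a compilation;*
2. *$Sem$ is admissible and has level 3;*
3. *$Sem$ has a compilation into theories $\neg not\,f\wedge\eta$, where $f$ is a letter and $\eta$ is positive and has modal depth at most two.*

*Proof.* Clearly 3 implies 1, and 1 implies 2 by Theorem 3.6. Assume 2, and fix $D$ and $s\geq1$. Write $G(D,\Gamma,e)$ as $\exists u\,G'(D,\Gamma,e,u)$, where $G'\in\Pi_2^p$ and $u$ has polynomial length. We use Figure 1 with $r=s$. This theory has the form required in 3.

*The formulas $E$ and $U$.* Choose $\ell$, polynomial in $|D|+s$, which bounds the size of $ob(P)$ and of the descriptions $e$ for all contexts of size at most $s$. Consider the formula

$$Univ(C,X,Y)=\bigwedge_{i\leq m}\ \bigvee_{l}\,(c_{i,l}\wedge l),$$

where $l$ ranges over the literals of $X\cup Y$ and the $c_{i,l}$ are the letters of $C$. By introducing letters for subformulas, any objective $e$ of size at most $\ell$ can be turned into $O(\ell)$ clauses with the same projection on $X$. Hence we can take $m$ and $|Y|$ in $O(\ell)$, and compute from each such $e$ a *code* $c$ with

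$$[e]|X=\{x:\exists y\ Univ(c,x,y)\}.$$

Unused clauses are made tautological. Let $E$ be $Univ$ with $C$ a block of $A$, and let $U$ be $Univ$ with $C$ a new block of $Q$.

*Certificates.* The remaining letters of $A$ encode a triple $(\Gamma^*,e,u)$. Call $a$ a *certificate* if $\Gamma^*$ is a context over $X$ of size at most $s$, the code block of $a$ is the code of $e$, and $G'(D,\Gamma^*,e,u)$ holds. This is a $\Pi_2^p$ property. For each such context $\Gamma^*$, the sets $S_a$ given by the certificates which encode $\Gamma^*$ are exactly the members of $Sem(D,\Gamma^*)$.

*The formula $H$.* Say that $b$ *attacks* $a$ if one of the following holds:

- $a$ is not a certificate;
- there is $P\subseteq MA(\Gamma^*)$ such that $(\Gamma^*)^P$ is false, and both $(S_a\cup W_b,\,S_a)$ and $(S_a\cup U_b,\,S_a)$ induce $P$.

Given $P$, the conditions of Lemma 2.2 only ask whether $S_a$, $W_b$ and $U_b$ are contained in polynomially many sets $[\varphi^P]$. Each such question is in coNP. Hence attacking is a $\Sigma_2^p$ property.

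By the usual encoding of computations into formulas (Stockmeyer, 1976), we can build in polynomial time an objective formula $H$ such that $b$ attacks $a$ iff $\exists v\forall z\,H(a,b,v,z)$. We append the letters for $v$ to $Q$. They affect neither $W_b$ nor $U_b$. Consequently, $S'$ is forbidden by $a$ iff $W_b\subseteq S'\subseteq S_a\cup U_b$ for some $b$ which attacks $a$.

*Forbidden states.* If $a$ is not a certificate and $S_a\neq\emptyset$, then $S_a$ itself is forbidden: just choose $b_1,\dots,b_r$ in $S_a$. If $a$ is a certificate, we claim that, for all $S'\supseteq S_a$,

$$S' \text{ is forbidden by } a\quad\text{iff}\quad (S',S_a)\not\models\Gamma^*. \tag{3}$$

Suppose that $S'$ is forbidden through $b$ and $P$. Then $S_a\cup W_b\subseteq S'\subseteq S_a\cup U_b$. By Lemma 2.3(i), $(S',S_a)$ induces $P$, and so it falsifies $\Gamma^*$.

Conversely, suppose that $(S',S_a)$ falsifies $\Gamma^*$ and induces $P$. Let $W\subseteq S'$ be given by Lemma 2.3(ii). It has at most $s$ elements, so we can choose $b$ with $W\subseteq W_b\subseteq S'$ and $U_b=[ob(P)]$. Both $S_a\cup W_b$ and $S_a\cup U_b$ lie between $W$ and $[ob(P)]$, so $b$ attacks $a$. Since $W_b\subseteq S'\subseteq U_b$, the state $S'$ is forbidden. This proves (3).

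*Correctness.* Let $\Gamma$ be a context of size at most $s$. By Lemma 4.3 and the above, $S$ is the projection of a model of $\Gamma\wedge\sigma$ iff there is a context $\Gamma^*$ of size at most $s$ such that

$$S\in Sem(D,\Gamma^*)\qquad\text{and}\qquad S\in Alt_S(\Gamma)\subseteq Alt_S(\Gamma^*).$$

If this holds, then $S\in Sem(D,\Gamma)$ by confirmation. Conversely, if $S\in Sem(D,\Gamma)$, then by satisfaction it holds with $\Gamma^*=\Gamma$. □

In particular, both semantics of Example 3.5 can be enforced by polynomial-size axioms. The theorem also shows that, once auxiliary letters and nested belief are available, the added axioms need negation as failure only in the constraint $\neg not\,f$.

If size is disregarded, the postulates alone describe the range of MBNF.

**Corollary 4.5** *Fix $D$, and hence $X$. There is a theory $\sigma$ satisfying (2) for all contexts over $X$ iff $Sem(D,\cdot)$ obeys satisfaction and confirmation.*

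*Proof.* Necessity was shown in the proof of Theorem 3.6. For sufficiency, call two contexts equivalent if the same pairs of states satisfy them. There are finitely many classes, and both sides of (2) depend only on the class of $\Gamma$. Hence $Sem(D,\cdot)$ is computable in polynomial time by table lookup. Apply Theorem 4.4 with $s$ so large that every class has a member of size at most $s$. □

### 4.3 Compiling into Almost Flat MBNF

One may suspect that the ability to inspect a knowledge base is tied to the third level of the hierarchy. We now show that, for facts, it is already available at the second level.

**Definition 4.6** *A* probe *over an alphabet $V$ is a modal atom $B\bigvee_{p\in V}\neg(p\equiv\beta_p)$, where each $\beta_p$ is a flat theory. A theory over $V$ is* almost flat *if it is a Boolean combination of flat modal atoms and of probes over $V$.*

A probe says that one completely specified world is absent from the state. In a compilation we require $X\subseteq V$, so that adding facts preserves almost flatness.

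**Lemma 4.7** *For almost flat $\theta$, deciding whether $[e]$ is a model of $\theta$ is in $P^{NP}$.*

*Proof.* Let $M=[e]$. With an NP oracle, check that $M\neq\emptyset$, compute the set $P$ induced by $(M,M)$, and check $\theta^P$.

Suppose that $(M',M)\models\theta$ for some $M'\supsetneq M$. Add one world of $M'\setminus M$ to the set given by Lemma 2.3(ii). We get a set $W$ of at most $|MA(\theta)|+1$ worlds with $W\not\subseteq M$ and $(M\cup W,M)\models\theta$.

Given $P$ and $W$, these two conditions can be checked in polynomial time. A flat atom $not\,\varphi$ holds iff it is in $P$. A flat atom $B\varphi$ holds iff it is in $P$ and $W\subseteq[\varphi]$. A probe holds iff the world it describes is outside $W$ and falsifies $e$. Hence one more oracle call decides whether $M$ is a model. □

By Lemma 2.4, skeptical reasoning with almost flat theories is therefore in $\Pi_2^p$, as in default logic.

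Now let $Z$ be empty, and let $Q$ consist of $Q_0$, $Q'$ and a third block $Q''$. Let $\xi$ be the probe for the world in which $X=\hat Q_0$, $Y=\hat Q'$, $A=\hat A$, and $f$ and all letters of $Q$ are true. Given $E$ and an objective formula $K(A,Q_0,Q'')$, put

$$\kappa_2=\big(\xi\wedge E(\hat A,\hat Q_0,\hat Q')\big)\ \vee\ \big(\neg\xi\wedge K(\hat A,\hat Q_0,\hat Q'')\big).$$

The only nested atom of $\sigma[\kappa_2]$ is $\xi$.

**Lemma 4.8** *Let $\varphi$ be objective over $X$. A state $S$ is the projection on $X$ of a model of $B\varphi\wedge\sigma[\kappa_2]$ iff there is $a$ such that $S=S_a\subseteq[\varphi]$ and $K(a,x,v)$ is false for all $x\in[\varphi]$ and all $v$.*

*Proof. If part.* Let $M_a$ be as in Lemma 4.3. As before, $(M_a,M_a)$ satisfies the theory, and any $N\supsetneq M_a$ which refutes minimality has $A=a$ and satisfies $B\varphi\wedge\kappa_2$. Let $b=(b_0,b',b'')$ be the value of $\hat Q$ in $N$. If $E(a,b_0,b')$ holds, the probed world is in $M_a$, so the first disjunct of $\kappa_2$ cannot hold. If $\neg\xi$ holds, the probed world is in $N$. Then $b_0\in[\varphi]$ and $K(a,b_0,b'')$ is false, so the second disjunct cannot hold either.

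*Only-if part.* Let $M$ be a model and $S=M|X$. As before, $M\subseteq M_a$ for some $a$, and $S\subseteq S_a\cap[\varphi]$. For any $b$ and any $S'$ with $S\subseteq S'\subseteq[\varphi]$, consider the set of all worlds with $A=a$, $X\in S'$ and $Q\geq b$. Since $M$ is a model, this state falsifies $\kappa_2$. It satisfies $\xi$ iff $b_0\notin S'$. Taking $S'=S$ gives $S_a\subseteq S$. Taking $S'=[\varphi]$ gives the condition on $K$. □

**Theorem 4.9** *A semantics over facts has a compilation into almost flat theories iff it is admissible and has level 2. One probe suffices.*

*Proof. Only-if part.* Repeat the proof of Theorem 3.6, using Lemma 4.7.

*If part.* Define $E$ and certificates as in Theorem 4.4, with $\Gamma^*=B\varphi^*$. Being a certificate is now in coNP. Hence the condition "$a$ is not a certificate, or $x$ falsifies $\varphi^*$" is in NP, and it can be written as $\exists v\,K(a,x,v)$. By Lemma 4.8, $S$ is the projection of a model iff there is a fact $B\varphi^*$ of size at most $s$ with $S\in Sem(D,B\varphi^*)$ and $S\subseteq[\varphi]\subseteq[\varphi^*]$. By admissibility, this is equivalent to $S\in Sem(D,B\varphi)$. □

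## 5. Lower Bounds

In this section we show that the nested occurrences of $B$ and the size bound $s$ are both necessary. Neither result relies on an assumption from complexity theory.

Call a theory *shallow* if $B$ never occurs in the scope of a modality. The operator $not$ may be nested freely. Flat theories are shallow, and so are the embeddings of all autoepistemic theories. The next lemma says that a model of a shallow theory depends on few of its worlds. It plays the role of the counting argument of Bonatti and Eiter (1996).

**Lemma 5.1** *Let $\sigma$ be shallow with $k$ modal atoms, let $\varphi$ be objective, and let $M$ be a model of $B\varphi\wedge\sigma$. There is a set $W\subseteq M$ of at most $k+1$ worlds such that, for each objective $\chi$ with $W\subseteq[\chi]$, the set $M\cap[\chi]$ is a model of $B(\varphi\wedge\chi)\wedge\sigma$.*

*Proof.* Let $(M,M)$ induce $P\subseteq MA(\sigma)$, and let $\psi$ range over the arguments of the modal atoms of $\sigma$. Put into $W$ an arbitrary world of $M$, and one world of $M\setminus[\psi^P]$ whenever this set is non-empty. Then $M_1=M\cap[\chi]$ is a state, and

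$$M_1\subseteq[\psi^P]\quad\text{iff}\quad M\subseteq[\psi^P]. \tag{4}$$

By Lemma 2.2, $(M_1,M_1)$ induces $P$, so it satisfies $B(\varphi\wedge\chi)\wedge\sigma$.

Suppose that $N\supsetneq M_1$, and that $(N,M_1)$ satisfies this theory and induces $P'$. Since $\sigma$ is shallow, the values of its $not$-atoms depend only on the second state. So $P$ and $P'$ contain the same $not$-atoms, and $\psi^{P'}=\psi^P$ for all $\psi$. By (4), $N\subseteq[\psi^P]$ iff $N\cup M\subseteq[\psi^P]$. Lemma 2.2 now shows that $(N\cup M,M)$ induces $P'$, and hence satisfies $B\varphi\wedge\sigma$. But $M_1\subsetneq N\subseteq[\chi]$ implies $N\not\subseteq M$. This contradicts the fact that $M$ is a model. □

**Theorem 5.2** *Let $|X|=n$. Let $\sigma$ be a shallow theory and $\rho$ any theory, both with arbitrary auxiliary letters. Suppose that, whenever $\varphi$ is* true *or a single clause over $X$, the theory $B\varphi\wedge\sigma$ has a model $M$ with $(M,M)\models\rho$ iff $\varphi$ is valid. Then*

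$$|MA(\sigma)|+|MA(\rho)|\geq 2^n-1.$$

*Proof.* Let $\rho'$ be $\rho$ with each $B$ replaced by $\neg not$. The value of $\rho'$ at $(M',M)$ is the value of $\rho$ at $(M,M)$. So the models of $B\varphi\wedge\sigma\wedge\rho'$ are the models of $B\varphi\wedge\sigma$ which satisfy $\rho$.

Apply Lemma 5.1 to the shallow theory $\sigma\wedge\rho'$, with $\varphi=\text{true}$. If the bound fails, then $|W|<2^n$, so some assignment $x$ is not in $W|X$. Let $\chi$ be the clause which excludes only $x$. Then $B\chi\wedge\sigma\wedge\rho'$ has a model, although $\chi$ is not valid. □

By Example 4.1, the positive theory $\eta_n$, which has $O(n)$ symbols, behaves in this way with $\rho=Bf$. Hence every translation of minimal knowledge into flat MBNF, (disjunctive) default logic or autoepistemic logic requires exponential size, if it works for all facts and leaves them unchanged. Here the last two logics are taken with consistent extensions and expansions. The bound holds even if the translation adds letters, rewrites the query, and only preserves the answer to that query.

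The same bound applies to the semantics which maps $B\varphi$ to $\{[\text{true}]\}$ if $\varphi$ is valid, and to $\emptyset$ otherwise. This semantics is admissible and has level 2, so the probe in Theorem 4.9 cannot be dropped.

We now turn to the size bound. Let $|X|=2n$ with $n\geq1$, and view the worlds over $X$ as the cells of an $m\times m$ grid, where $m=2^n$. The *holes* of $\varphi$ are the cells which falsify it. Call $\varphi$ *perforated* if it is satisfiable and has a hole in every row. The semantics which maps $B\varphi$ to $\{[\varphi]\}$ if $\varphi$ is perforated, and to $\emptyset$ otherwise, is admissible and has level 3.

**Theorem 5.3** *Let $\sigma$ be a theory such that, for all objective $\varphi$ over $X$, the theory $B\varphi\wedge\sigma$ has a model iff $\varphi$ is perforated. Then $\sigma$ has $\Omega(2^{n/3})$ modal atoms.*

*Proof.* We adapt the satisfiability coding lemma of Paturi, Pudlák, and Zane (1999). Let $k=|MA(\sigma)|$, $t=2k+2$ and $w=3k+2$. For $P\subseteq MA(\sigma)$, put $M_P=[\varphi\wedge ob(P)]$. Let $C(P,P')$ be the conjunction of the following conditions:

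- $M_P\neq\emptyset$, the pair $(M_P,M_P)$ induces $P$, and $\sigma^P$ is true;
- it is not the case that $P'\neq P$, $M_P\subseteq M_{P'}$, the pair $(M_{P'},M_P)$ induces $P'$, and $\sigma^{P'}$ is true.

Call $P$ *successful* for $\varphi$ if $C(P,P')$ holds for all $P'$. By Lemma 2.3, $B\varphi\wedge\sigma$ has a model iff some $P$ is successful. By Lemma 2.2, $C(P,P')$ is determined by at most $t$ tests of the form "$\varphi\wedge\chi$ is unsatisfiable", where $\chi$ depends only on $P$ and $P'$. Such a test asks whether the *test set* $[\chi]|X$ consists of holes. There are at most $4^kt$ test sets in all.

For a function $g$ from rows to columns, let $\varphi_g$ have the graph of $g$ as its set of holes. This formula is perforated. A fixed set of more than $w$ cells lies in the graph of a random $g$ with probability at most $2^{-w}$, and $4^kt\,2^{-w}\leq 1/2$. So at least half of the graphs contain no test set of more than $w$ cells. Among these, there is a set $\mathcal G$ of at least $m^m/2^{k+1}$ functions for which the same $P$ is successful.

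Fix $g\in\mathcal G$ and a row $i$, and fill the hole of $\varphi_g$ in row $i$. The resulting formula is not perforated, so some $C(P,P')$ fails for it. For each test of this condition we mark cells as follows. If the test set consists of remaining holes, we mark all its cells. There are at most $w$ of them, and none is in row $i$. Otherwise we mark one of its cells which is not a remaining hole.

Let $J(g,i)$ be the set of rows other than $i$ which contain a marked cell. Then $|J(g,i)|\leq tw$, and row $i$ has at most $t$ marked cells. If $g'$ agrees with $g$ on $J(g,i)$ and the cell $(i,g'(i))$ is unmarked, then all these tests have the same outcomes for $\varphi_{g'}$, so $g'\notin\mathcal G$. Thus the members of $\mathcal G$ which agree with $g$ on $J(g,i)$ take at most $t$ values at $i$.

We may assume $t\leq m/2$, since otherwise we are done. Fix an ordering of the rows. Let $d_i(g)$ be the number of values taken at $i$ by the members of $\mathcal G$ which agree with $g$ on all earlier rows. For $g$ uniform in $\mathcal G$, the chain rule for entropy gives

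$$\log_2|\mathcal G|\leq\sum_i \mathbb E\,\log_2 d_i(g).$$

Now average over all orderings. With probability at least $1/(tw+1)$, all rows of $J(g,i)$ precede $i$, and then $\log_2 d_i(g)\leq n-1$. Otherwise $\log_2 d_i(g)\leq n$. Hence

$$mn-k-1\ \leq\ mn-\frac{m}{tw+1}.$$

So $(k+1)(tw+1)\geq 2^n$, which proves the claim. □

## 6. First-Order MBNF

We now consider finite relational signatures with equality, over a fixed domain in which every element has a rigid name. Worlds are the structures on this domain, and quantifying into modalities is unrestricted. A theory is a sentence in which every predicate other than equality lies in the scope of a modality. Models are given by Definition 2.1.

Quantifiers can be read as conjunctions and disjunctions over the domain. Ground atoms then act as letters, and ground instances of modal subformulas as modal atoms. Equation (1), Lemmas 2.2 and 2.3, and the description of models in the proof of Lemma 2.4 do not use finiteness, so they remain valid.

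The same holds for Lemmas 4.3 and 4.8. Here $X,Y,Z,A,Q$ are finite tuples of predicates, and $E,U,H,K$ are objective sentences. Conjunctions over letters become universally quantified, and passing to $\hat Q$ replaces each $q(\bar t)$ with $Bq(\bar t)$. The formula $X\neq\hat Q_0$ becomes

$$\bigvee_{R\in X}\exists\bar t\ \neg\big(R(\bar t)\equiv Bq_R(\bar t)\big).$$

The blocks $Q_1,Q_2,\dots$ may be indexed by an extra argument which ranges over the domain. The last conjunction in $\kappa_1$ then becomes a universal quantifier.

### 6.1 Standard Names

Let the domain be $\mathbb N$, as in the standard-name semantics of Levesque (1990) and Donini, Nardi, and Rosati (2002). Fix a signature $X$ and a decidable class $\mathcal C$ of theories over $X$ which is closed under permutations of the names. A semantics now maps each $\Gamma\in\mathcal C$ to a set $Sem(\Gamma)$ of states over $X$. Admissibility is defined as before. The semantics is *generic* if $Sem(\pi\Gamma)=\pi\,Sem(\Gamma)$ for every permutation $\pi$ of $\mathbb N$.

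We use the following standard facts (Moschovakis, 2009).

- First-order satisfaction in structures on $\mathbb N$ is $\Delta^1_1$, uniformly in the formula.
- The class $\Delta^1_2$ contains $\Pi^1_1$, and it is closed under Boolean operations and number quantifiers.
- Each $\Sigma^1_2$ relation can be written as $\exists v\forall z\,H_0$, where $v,z$ range over subsets of $\mathbb N$ and $H_0$ is arithmetical.
- There is an arithmetical formula $Univ$ such that the sets $S[c]=\{x:\exists y\subseteq\mathbb N\ Univ(c,x,y)\}$, for $c\subseteq\mathbb N$, are exactly the analytic sets of worlds over $X$. These include all Borel sets.

We say that $Sem$ is $\Sigma^1_3$ if all the states it returns are analytic, and the relation $S[c]\in Sem(\Gamma)$ is (lightface) $\Sigma^1_3$ in $c$ and $\Gamma$.

**Theorem 6.1** *There is a single theory $\sigma$ without names such that*

$$Sem(\Gamma)=\{M|X: M\text{ is a model of }\Gamma\wedge\sigma\}\quad\text{for all }\Gamma\in\mathcal C$$

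*iff $Sem$ is generic, admissible and $\Sigma^1_3$. The theory $\sigma$ can be chosen in the form stated in Theorem 4.4(3).*

*Proof. Only-if part.* Genericity holds because $\sigma$ has no names. Admissibility is proved as in Theorem 3.6.

Let $\theta=\Gamma\wedge\sigma$. A set $P$ of ground modal atoms is coded by a subset of $\mathbb N$. Membership of a world in $[\varphi^P]$ or in $[ob(P)]$ is uniformly $\Delta^1_1$, and so is the truth of $\theta^P$. Hence models are Borel, and their projections are analytic. Inclusions between the sets $[\varphi^P]$ and $[ob(P')]$ are $\Pi^1_1$, so the conditions of Lemma 2.2 are $\Delta^1_2$.

As in Lemma 2.4, the statement that $[ob(P)]$ is a model needs one universal quantifier over $P'$ in front of a $\Delta^1_2$ condition. It is therefore $\Pi^1_2$. The equality $S[c]=[ob(P)]|X$ is also $\Pi^1_2$. Quantifying existentially over $P$ gives a $\Sigma^1_3$ relation.

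*If part.* We follow the proof of Theorem 4.4. Write $S[c]\in Sem(\Gamma)$ as $\exists u\,G'(c,\Gamma,u)$, with $G'\in\Pi^1_2$. Let $A$ contain predicates for zero, successor, addition and multiplication. Let it also contain unary predicates for $c$, for $u$, and for the singleton of the Gödel number of a context $\Gamma^*$. We write all arithmetical formulas with the predicates of $A$, so that they contain no names. Let $E$ and $U$ be $Univ$, with the parameter taken from $A$ and from $Q$, respectively. Index the blocks $Q_1,Q_2,\dots$ by the domain, so that $W_b$ ranges over all non-empty countable sets of worlds.

First consider those $a$ in which the arithmetic predicates have their usual meaning. Such an $a$ is a certificate if it encodes a context $\Gamma^*$ and $G'(c,\Gamma^*,u)$ holds. Define attacks as in Theorem 4.4. Not being a certificate is $\Sigma^1_2$. The inclusions of $S_a$, $W_b$ and $U_b$ in the sets $[\varphi^P]$ are $\Pi^1_1$, so the second kind of attack is $\Sigma^1_2$ as well. Write the attack relation as $\exists v\forall z\,H_0$, put $v$ into $Q$, and let $Z$ be the predicate for $z$.

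To exclude nonstandard arithmetic, add a unary predicate $q$ to $Q$, and let $H=H_0\vee H_1$. Here $H_1$ says that one of the following holds:

- the arithmetic predicates violate the finitely many axioms of Robinson arithmetic, in relational form;
- $q$ contains zero, is closed under successor, and omits some element.

Some value of $q$ satisfies $H_1$ iff the arithmetic of $a$ is not isomorphic to the usual one. In that case $S_a$, if non-empty, is forbidden by $a$.

If $a$ has the usual arithmetic, then $H_1$ never holds, and the analysis of forbidden states in Theorem 4.4 applies. In the proof of (3), the set $W$ is now countable and $[ob(P)]$ is Borel, so the required $b$ still exists. Hence, by Lemma 4.3 and admissibility, for each $\Gamma\in\mathcal C$ such values of $a$ produce exactly the states in $Sem(\Gamma)$.

Finally, let any $a$ satisfy the conditions of Lemma 4.3 for $\Gamma$ and $S$. Its arithmetic is isomorphic to the usual one, through some permutation $\pi$. Since $E$, $U$ and $H$ contain no names, $\pi a$ satisfies those conditions for $\pi\Gamma$ and $\pi S$. So $\pi S\in Sem(\pi\Gamma)$, and $S\in Sem(\Gamma)$ by genericity. □

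### 6.2 Disjunctive Databases

Fix a signature $X$ and an integer $d\geq1$. A *database* consists of a non-empty finite domain $\Delta$ and a satisfiable conjunction $T$ of at most $|\Delta|^d$ ground clauses over $X$. The length of the clauses is unrestricted. A *query* is a property of databases which is invariant under isomorphism and logical equivalence.

A theory $\sigma$ without names *expresses* a query if, for every database, the property holds iff $BT\wedge\sigma$ has a model with domain $\Delta$. A first-order theory is almost flat if each of its non-flat modal subformulas has the form $B\bigvee_R\exists\bar t\,\neg(R(\bar t)\equiv\beta_R(\bar t))$, where $R$ ranges over the whole signature and each $\beta_R$ is flat and subjective.

**Theorem 6.2** *A query is expressed by a first-order MBNF theory iff it is in $\Sigma_3^p$. It is expressed by an almost flat theory iff it is in $\Sigma_2^p$.*

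*Proof. Only-if part.* Grounding a fixed theory takes polynomial time and preserves almost flatness. Apply Lemmas 2.4 and 4.7.

*If part.* Let $A$ contain relations which describe a conjunction $T_a$ of clauses indexed by $\Delta^d$. One relation lists the indices in use, and two relations for each predicate of $X$ list its positive and negative occurrences. Let $Y$ be empty, and let $E(A,X)$ be the first-order sentence saying that $X$ satisfies $T_a$.

On finite structures, the isomorphism-invariant $\Sigma_k^p$ properties are those defined by second-order sentences with $k$ alternating blocks of quantifiers, the first one existential (Fagin, 1974; Stockmeyer, 1976). Hence the statement that $(\Delta,T_a)$ is a database satisfying the query can be written as $\exists u\forall v\exists z\,\psi$ for $k=3$, and as $\exists u\forall v\,\psi$ for $k=2$, with $\psi$ first-order. Add the predicates $u$ to $A$, and let a block $Q''$ of $Q$ stand for $v$.

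For $k=3$, use Lemma 4.3 with $r=1$, $U=\text{true}$ and $H=\neg\psi(A,Q'',Z)\vee\neg E(A,Q_1)$. For $k=2$, use Lemma 4.8 with $K=\neg\psi(A,Q'')\vee\neg E(A,Q_0)$. In both cases, a model exists iff some database $(\Delta,T_a)$ satisfies the query and $[T_a]\subseteq[T]\subseteq[T_a]$. Since $T$ itself has the form $T_a$ and the query is invariant under equivalence, this holds iff $(\Delta,T)$ satisfies the query. □

**Remark.** Suppose that $X$ has a predicate of positive arity. By Theorem 5.2, no polynomial-size grounding of a default or autoepistemic theory expresses the query "$T$ is valid" under credulous reasoning, even on databases with at most one clause. Thus one probe gives the power which these logics lack on such databases, at the same level of the polynomial hierarchy. □

## 7. Conclusions

We have characterized what can be obtained by adding axioms with auxiliary symbols to a subjective MBNF theory. Our results are the following:

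- given a bound on the size of the context, propositional MBNF expresses in polynomial size exactly the semantics of level 3 which obey satisfaction and confirmation, where the axioms are required to be computable in polynomial time; the bound cannot be dropped;

- with standard names, single first-order sentences express exactly the generic $\Sigma^1_3$ semantics which obey the same postulates;

- over facts, flat MBNF with one probe captures the second level, and first-order MBNF and its almost flat fragment capture $\Sigma_3^p$ and $\Sigma_2^p$ on disjunctive databases with polynomially many clauses;

- under translations which leave the facts unchanged, minimal knowledge cannot be simulated in subexponential size by default logic, autoepistemic logic or flat MBNF.

Our compilations may represent one belief state by several models, which differ on the auxiliary letters. We leave open which semantics have compilations that preserve the number of models.
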